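\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\pit}{\pi_{\mathrm{T}}}
\newcommand{\pite}{\pi_{\mathrm{test}}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{A Short Analysis of Classification from Triplet Comparison Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Triplet comparisons tell a learner which instances are alike without revealing any label.
\citet{Cui19} showed that they nevertheless suffice for binary classification, by giving an \textit{unbiased risk estimator} and an \textit{estimation error bound}.
In this paper, we give a shorter proof of both results, starting from the data generation process.
The estimator follows from two conditional probabilities and four inner products.
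The bound follows from \textit{one} concentration step over whole triplets, with no union bound.
We recover the risk identity and the complexity term of the bound exactly.
Our confidence term carries an extra factor of $2$, and we prove that it is needed: the printed bound is false without it, and no smaller factor works for all class priors.
\end{abstract}

\section{Introduction}
Comparison feedback is often easier to collect than class labels.
In the model of \citet{Cui19}, a user sees three independent instances $(x_a,x_b,x_c)$ and flips their order if $x_c$ shares the class of $x_a$ while $x_b$ does not.
Their main result is that a classifier can be learned from this feedback alone.
It has two parts: the classification risk can be rewritten in terms of observable distributions (their Theorem~2), and the resulting empirical risk minimizer has an explicit estimation error bound of order $n^{-1/2}$ (their Theorem~3).\footnote{All theorem numbers and comments refer to the arXiv version.}

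The original argument expands the joint densities of kept and flipped triplets over the eight label patterns.
It then needs six marginalizations and a Moore--Penrose pseudo-inverse.
Finally, it splits the estimation error into six two-sided uniform deviations and bounds each one in probability.

\paragraph{Contributions:}
We show that the joint densities and the six separate probability bounds can both be dropped.
\begin{itemize}
\item We condition the feedback on \textit{one} label at a time. This gives all six marginals at once, and the risk identity follows with the original coefficients (Appendices~\ref{proof:lemma} and~\ref{proof:risk}).
\item We bound the estimation error by a single random variable and concentrate it once. This step needs no independence inside a triplet (Appendix~\ref{proof:bound}).
\item We show that the printed bound needs two corrections, a factor of $2$ in its confidence term and a genuine upper bound on the loss (Section~\ref{sec:constants}). The proofs of the main results do not depend on this part.
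\end{itemize}

\section{Related Work}
Rewriting the risk in terms of mixtures with known class proportions is a standard method in weakly-supervised learning; see \citet{Chiang23} for a unified account.
\citet{Lu19} treated two unlabeled datasets, and \citet{Tang22} treated any number of them by a pseudo-inverse.
Our four inner products check the same linear algebra directly, and the weights are those of \citet{Cui19}.
The error bounds of \citet{Lu19} and \citet{Tang22} concern independently drawn datasets, whereas the datasets extracted from triplets are dependent.

The closest later analysis we know is that of \citet{Huang25}, for general tuples together with unlabeled data.
It keeps the route through a joint density, its marginals and a pseudo-inverse.
Its bound has a doubled complexity term, and the tuple length appears inside the logarithm.
\citet{Zhang20} studied multi-class triplet comparisons by maximum likelihood, which is a different estimator.

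The probabilistic ideas we combine are known.
\citet{Yu14} took whole bags as the independent units, and \citet{Scott20} applied McDiarmid's inequality to a weighted combination of several samples.
Comparing with the fixed risk minimizer, so that the complexity term is paid only once, is a textbook device \citep[Chapter~26]{Shalev14}.

\section{Learning a Classifier from Triplet Comparison Data}
In this section, we recall the setting of \citet{Cui19}, identify the distribution of each position in a triplet, and state the risk identity.

\subsection{Preliminary}
Let $\mathcal{X}\subset\mathbb{R}^d$ be the sample space.
A label $y\in\{+1,-1\}$ has prior $\pi_y\in(0,1)$ and class conditional density $p_y$.
For a loss $\ell\geq0$ and a test class prior $\pite$, the risk of $f:\mathcal{X}\to\mathbb{R}$ is
\[
R(f)\triangleq\pite\,\Ep_{p_+}[\ell(f(x),+1)]+(1-\pite)\,\Ep_{p_-}[\ell(f(x),-1)].
\]
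As in the original theorems, the priors are known.
We make the usual assumptions that expected losses are finite, suprema are measurable and minimizers exist.

\subsection{Generation Process of Triplet Comparison Data}
We draw $N$ independent triplets, each consisting of three independent labeled examples $(x_a,y_a)$, $(x_b,y_b)$, $(x_c,y_c)$.
The labels are hidden, and the feedback reports whether the flip event
\[
E\triangleq\{y_a=y_c\neq y_b\}
\]
occurred.
The $n_1$ kept triplets form $\cD_1$ and the $n_2$ flipped triplets form $\cD_2$.
We condition on the feedback and assume $n\triangleq\min(n_1,n_2)\geq1$.
The triplets then remain independent, and they are identically distributed within each dataset.

We call the instances at one position of one dataset a \textit{column}.
Each of the six columns is thus an i.i.d.\ sample of size at least $n$.
Let $\tilde\cD_1$ pool the four columns at positions $a$ and $c$, and let $\tilde\cD_2$ and $\tilde\cD_3$ be the columns at position $b$ of $\cD_1$ and $\cD_2$, respectively.
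Define
\begin{gather*}
\pit\triangleq1-\pi_+\pi_-,\qquad
A\triangleq\frac{\pi_+(1-\pi_-^2)}{\pit},\qquad
B\triangleq\frac{\pi_-(1-\pi_+^2)}{\pit},\\
u\triangleq(\pi_+,A,\pi_-),\qquad
v\triangleq(\pi_-,B,\pi_+),\qquad
\tilde p_j\triangleq u_jp_++v_jp_-\quad(j=1,2,3).
\end{gather*}
Since $1-\pi_{-y}^2=\pi_y^2+2\pi_+\pi_-$, these are the $A$, $B$ and $\tilde p_j$ of \citet{Cui19}.

\begin{lemm}\label{lemm:marginal}
Every instance in $\tilde\cD_j$ has density $\tilde p_j$.
\end{lemm}

Appendix~\ref{proof:lemma} contains the proof.
The three datasets are dependent in general, because the labels of a flipped triplet determine one another.

\subsection{Unbiased Risk Estimator for Triplet Comparison Data}
Let $a\triangleq u\cdot u$, $b\triangleq u\cdot v$ and $c\triangleq v\cdot v$.
We assume $ac-b^2\neq0$.
This says that $u$ and $v$ are not parallel, or equivalently that $\pi_+\neq\frac12$.
Define two weight vectors in $\mathbb{R}^3$ by
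\[
w_+\triangleq\pite\,\frac{cu-bv}{ac-b^2},\qquad
w_-\triangleq(1-\pite)\,\frac{av-bu}{ac-b^2}.
\]
Their entries $w_{y,j}$ are exactly the six coefficients in Theorem~2 of \citet{Cui19}.

\begin{theo}\label{theo:risk}
For every classifier $f$,
\begin{equation}\label{eq:risk}
R(f)=\sum_{j=1}^3\sum_{y=\pm1}w_{y,j}\,\Ep_{\tilde p_j}[\ell(f(x),y)].
\end{equation}
Consequently, an unbiased estimator of $R(f)$ is
\begin{equation}\label{eq:empirical}
\hat R(f)\triangleq\sum_{j=1}^3\sum_{y=\pm1}\frac{w_{y,j}}{|\tilde\cD_j|}\sum_{x\in\tilde\cD_j}\ell(f(x),y).
\end{equation}
\end{theo}

Appendix~\ref{proof:risk} contains the proof.

\section{Estimation Error Bound}
In this section, we bound the excess risk of the minimizer of Eq.~\eqref{eq:empirical} over a model $\cF$.
Following \citet{Cui19}, we assume that for every density $\mu$ and every sample size $m$,
\begin{equation}\label{eq:rademacher}
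\mathfrak{R}_m(\cF)\triangleq\Ep\Big[\sup_{f\in\cF}\frac1m\sum_{i=1}^m\sigma_if(Z_i)\Big]\leq\frac{C_\cF}{\sqrt m},
\end{equation}
where the $Z_i$ are i.i.d.\ from $\mu$ and the $\sigma_i$ are independent uniform signs.
Let $f^*$ and $\hat f$ minimize $R$ and $\hat R$ over $\cF$, and let
\[
K\triangleq\|w_+\|_1+\|w_-\|_1.
\]
This is the coefficient written $C_R/|ac-b^2|$ in the original.

\begin{theo}\label{theo:bound}
Let $\ell$ be $\rho$-Lipschitz in its first argument, let $\|f\|_\infty\leq C_b$ for all $f\in\cF$, and put $C_\ell\triangleq\max_{|z|\leq C_b,\,y=\pm1}\ell(z,y)$.
For every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:
\begin{align}
R(\hat f)-R(f^*)&\leq K\left(\frac{2\rho C_\cF}{\sqrt n}+2\sqrt{\frac{C_\ell^2\log\frac1\delta}{2n}}\right),\label{eq:excess}\\
\sup_{f\in\cF}|R(f)-\hat R(f)|&\leq K\left(\frac{2\rho C_\cF}{\sqrt n}+\sqrt{\frac{C_\ell^2\log\frac2\delta}{2n}}\right).\label{eq:uniform}
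\end{align}
\end{theo}

Appendix~\ref{proof:bound} contains the proof.
The bounds hold for every value of the feedback, so they also hold unconditionally if we read them as vacuous when $n=0$.
Since $n/N\to\pi_+\pi_-$ almost surely, learning is consistent at the rate $N^{-1/2}$.

\section{On the Constants}\label{sec:constants}
Theorem~3 of \citet{Cui19} prints the right-hand side of Eq.~\eqref{eq:uniform} as a bound on $R(\hat f)-R(f^*)$.
Its proof starts by bounding this quantity by \textit{twice} a sum of uniform deviations, and that factor is missing from the conclusion.
Equation~\eqref{eq:excess} shows that the complexity term does not need the factor.
The next result shows that the confidence term does.

\begin{prop}\label{prop:sharp}
Let $\gamma_0,\gamma\geq0$.
Suppose that for all $N$, $\delta$, $p_\pm$, $\ell$ and $\cF$ as in Theorem~\ref{theo:bound}, with unconditional probability at least $1-\delta$,
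\begin{equation}\label{eq:gamma}
R(\hat f)-R(f^*)\leq K\left(\frac{\gamma_0\rho C_\cF}{\sqrt n}+\gamma\sqrt{\frac{C_\ell^2\log\frac2\delta}{2n}}\right).
\end{equation}
If this holds for all priors $\pi_+\neq\frac12$ and $\pite$, then $\gamma\geq2$.
If it holds just for $\pi_+=\pite=\frac35$, then $\gamma>1.04$.
\end{prop}

Appendix~\ref{proof:sharp} contains the proof.
The printed value $\gamma=1$ therefore fails even without class prior shift.

\paragraph{The sample size:}
The original does not specify how $n$ relates to $n_1$ and $n_2$.
Reading it as $n_1$, $n_2$ or $N$ cannot enlarge the printed bound, so the bound fails under these readings too.
By Eq.~\eqref{eq:excess}, the printed inequality does hold with $n=\frac14\min(n_1,n_2)$.
By Proposition~\ref{prop:sharp}, no constant larger than $\frac14$ works for all priors.

\paragraph{The bound on the loss:}
The original sets $C_\ell=\max_y\ell(C_b,y)$ and uses it as an upper bound on the loss.
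This equals our $C_\ell$ whenever $\ell(z,y)$ is a convex or monotone function of $yz$, which covers the squared and double hinge losses used there.
For general Lipschitz losses, that definition makes Eq.~\eqref{eq:gamma} false for all $\gamma_0$ and $\gamma$, as we show at the end of Appendix~\ref{proof:sharp}.

\section{Conclusion}
We gave a short proof that a binary classifier can be learned from triplet comparisons alone.
It rests on two observations: the feedback is independent of each outer instance, and no triplet carries more than a $1/n$ share of the estimator's total weight.
The proof recovers the risk identity of \citet{Cui19} and their error bound, with the best possible universal factor in the confidence term.

\appendix
\section{Proof of Lemma~\ref{lemm:marginal}}\label{proof:lemma}
\begin{proof}
Once one label is fixed, the event $E$ prescribes the other two. Hence
\[
P(E\mid x_a,y_a)=P(E\mid x_c,y_c)=\pi_+\pi_-,\qquad
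P(E\mid x_b,y_b)=\pi_{-y_b}^2.
\]
The first value is constant, so $P(E)=\pi_+\pi_-$, and each of $x_a$ and $x_c$ keeps its density $\tilde p_1$ whatever the feedback is.
By Bayes' rule, $x_b$ has density $\sum_y\pi_y(1-\pi_{-y}^2)p_y/\pit=\tilde p_2$ in a kept triplet and $\sum_y\pi_y\pi_{-y}^2p_y/(\pi_+\pi_-)=\tilde p_3$ in a flipped one.
\end{proof}

\section{Proof of Theorem~\ref{theo:risk}}\label{proof:risk}
\begin{proof}
The definitions of $a$, $b$ and $c$ give
\[
w_+\cdot u=\pite,\qquad w_+\cdot v=0,\qquad w_-\cdot u=0,\qquad w_-\cdot v=1-\pite.
\]
Thus $\sum_jw_{+,j}\tilde p_j=\pite p_+$ and $\sum_jw_{-,j}\tilde p_j=(1-\pite)p_-$.
Integrating these against $\ell(f(x),+1)$ and $\ell(f(x),-1)$, respectively, and adding gives Eq.~\eqref{eq:risk}.
By Lemma~\ref{lemm:marginal}, its right-hand side is $\Ep[\hat R(f)]$.
\end{proof}

\section{Proof of Theorem~\ref{theo:bound}}\label{proof:bound}
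We use two textbook facts, which also underlie each of the six deviation bounds in the original proof.
\begin{itemize}
\item[(F1)] \textit{Symmetrization and contraction} \citep[Lemmas~26.2 and~26.9]{Shalev14}.
If $Z_1,\dots,Z_m$ are i.i.d.\ and $\phi:\mathbb{R}\to\mathbb{R}$ is $\rho$-Lipschitz, then
\[
\Ep\sup_{f\in\cF}\Big(\Ep[\phi(f(Z_1))]-\frac1m\sum_{i=1}^m\phi(f(Z_i))\Big)\leq2\rho\,\mathfrak{R}_m(\cF).
\]
\item[(F2)] \textit{Bounded differences} \citep{McDiarmid89}.
Let $\Phi$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable is replaced.
Then $\Phi\leq\Ep\Phi+\big(\frac12\log\frac1\delta\sum_ic_i^2\big)^{1/2}$ with probability at least $1-\delta$.
\end{itemize}

\begin{proof}
Let $G\triangleq R-\hat R$. Since $\hat R(\hat f)\leq\hat R(f^*)$,
\[
R(\hat f)-R(f^*)\leq\Phi\triangleq\sup_{f\in\cF}G(f)-G(f^*).
\]

\textit{The mean.}
The average over $\tilde\cD_1$ is a convex combination of four column averages.
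By Eq.~\eqref{eq:risk}, $G(f)$ is therefore a sum of terms ``expectation minus column average of $\pm\ell(f(x),y)$'', with nonnegative coefficients that add up to $K$.
We apply (F1) and Eq.~\eqref{eq:rademacher} to each term.
Since $\Ep[G(f^*)]=0$, this gives
\[
\Ep\Phi=\Ep\sup_{f\in\cF}G(f)\leq\frac{2\rho C_\cF K}{\sqrt n}.
\]

\textit{The fluctuation.}
Let $k_i$ be the sum of the absolute coefficients of those losses in Eq.~\eqref{eq:empirical} that involve the $i$-th triplet, so that $\sum_ik_i=K$.
A triplet makes up at most a $1/n$ fraction of each $\tilde\cD_j$.
Hence $k_i\leq K/n$ and $\sum_ik_i^2\leq K^2/n$.
All losses lie in $[0,C_\ell]$, so replacing the $i$-th triplet changes every $G(f)$ by at most $C_\ell k_i$, and changes $\Phi$ by at most $2C_\ell k_i$.
Applying (F2) to $\Phi$ proves Eq.~\eqref{eq:excess}.

For Eq.~\eqref{eq:uniform}, apply (F2) instead to $\sup_fG(f)$ and to $\sup_f(-G(f))$, each with $\delta/2$.
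The same bound on the mean holds for both, and now $c_i=C_\ell k_i$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{proof:sharp}
\begin{proof}
Fix the priors and put
\[
q\triangleq\pi_+\pi_-,\qquad r\triangleq w_+-w_-,\qquad
s\triangleq\Big(\frac q2\,r_1^2+\frac q{1-q}\,r_2^2+r_3^2\Big)^{1/2}.
\]
We have $s>0$ because $r\cdot(u-v)=1$.
We first show that $\gamma\geq2s/K$.

Take $\mathcal{X}=[-1,1]$, $h(x)=\operatorname{sign}(x)$, $\cF=\{h,-h\}$ and $\ell(z,y)=\frac12\max(0,1-yz)$.
The assumptions hold with $\rho=\frac12$ and $C_b=C_\ell=C_\cF=1$, since $\Ep|\sum_{i\leq m}\sigma_i|\leq\sqrt m$.
Fix $\delta\in(0,1)$, and for large $N$ set
\[
t\triangleq1+K\Big(\frac{\gamma_0}2+\gamma\sqrt{\tfrac12\log\tfrac2\delta}\Big),\qquad
\varepsilon\triangleq\frac t{\sqrt{qN}},\qquad
p_y(x)\triangleq\frac{1+\varepsilon yh(x)}2.
\]
Then $\Ep_{p_y}[h]=\varepsilon y$ and $\ell(-h,y)-\ell(h,y)=yh$.
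Writing $\bar h_j$ for the average of $h$ over $\tilde\cD_j$, we obtain
\[
R(-h)-R(h)=\varepsilon,\qquad
S\triangleq\hat R(-h)-\hat R(h)=\sum_{j=1}^3r_j\bar h_j.
\]
If $S<0$, then $\hat f=-h$ and the estimation error equals $\varepsilon$.

The law of the feedback does not depend on $\varepsilon$, so one infinite feedback sequence can serve for all $N$.
Almost surely $n_2/N\to q<\frac14$, and we condition on such a sequence.
Then $\varepsilon\sqrt n\to t$, so for large $N$ the event $S<0$ violates Eq.~\eqref{eq:gamma}.

Given the labels, the values of $h$ are independent signs with means $\pm\varepsilon$.
Given only the feedback, they therefore have variance $1+O(\varepsilon^2)$, and two values in the same triplet have covariance $O(\varepsilon^2)$.
Since the three datasets have sizes $2N$, $n_1$ and $n_2$, it follows that $qN\operatorname{Var}(S)\to s^2$.
Moreover, $\sqrt{qN}\,S$ has mean $t$ by Theorem~\ref{theo:risk}, and it is a sum of $N$ independent terms of size $O(N^{-1/2})$.
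By the Lindeberg central limit theorem, $P(S<0)\to Q(t/s)$, where $Q$ is the standard normal upper tail.
Averaging over the feedback with Fatou's lemma, we conclude that
\[
Q(t/s)\leq\delta\qquad\text{for every }\delta\in(0,1).
\]
If $\gamma=0$, then $t$ does not depend on $\delta$, and this is impossible.
Otherwise, as $\delta\to0$,
\[
-\log Q(t/s)\sim\frac{t^2}{2s^2}\sim\frac{K^2\gamma^2}{4s^2}\log\frac1\delta,
\]
which forces $\gamma\geq2s/K$.

As $\pi_+\to1$ and $\pite\to0$, we have $u\to(1,1,0)$ and $v\to(0,0,1)$, so $w_+\to0$ and $w_-\to(0,0,1)$.
Thus $2s/K\to2$, which proves the first claim.
For $\pi_+=\pite=\frac35$, we have $q=\frac6{25}$, $u=(57,63,38)/95$ and $v=(38,32,57)/95$, and hence
\[
w_+=\frac{(2673,\,4959,\,-4566)}{5110},\qquad
w_-=\frac{(-688,\,-2584,\,5316)}{5110}.
\]
This gives $5110K=20786$ and $(5110s)^2=\frac3{25}\cdot3361^2+\frac6{19}\cdot7543^2+9882^2>10815^2$.
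Therefore $2s/K>1.04$.
\end{proof}

The same example shows why $C_\ell$ must bound the loss.
Take $C_b=3$, and for $z>1$ redefine $\ell(z,-1)$ as $\frac12\max(0,3-z)$.
This changes neither $\rho$ nor any loss incurred by $\pm h$, but now $\max_y\ell(C_b,y)=0$.
With that value in place of $C_\ell$, Eq.~\eqref{eq:gamma} becomes the case $\gamma=0$, which we refuted above.

\end{document}
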